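\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\tr}{^{\top}}
\newcommand{\opt}{^{\star}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Qf}{\widehat{\mathcal{Q}}_f}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\TVaR}{TVaR}
\DeclareMathOperator{\qvar}{QuickVaR}
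\DeclareMathOperator{\ews}{EWS}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Computing Risk Measures in Linear Time: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Many risk measures of a discrete random variable can be evaluated without sorting its values. Agrawal, Doko, Burwell, and Petrik recently showed that their QuickDivergence algorithm minimizes a linear function over any element-wise-separable polymatroid in expected linear time, which covers Conditional-Value-at-Risk (CVaR) and a total-variation risk measure. This paper gives a short, self-contained proof of that theorem, for the same algorithm and all inputs. First, we analyze the QuickVaR subroutine with one invariant and a count of pairs. Then, we observe that on the sublevel sets of the objective, the polymatroid's capacity is an ordinary measure truncated at one. The algorithm returns the lowest unit of mass of this measure, so its output is feasible and is stochastically dominated by every feasible distribution. The proof uses no submodularity, duality, sorted order, or runtime recurrence.
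\end{abstract}

\section{Introduction}\label{sec:intro}

Risk-averse decision-makers often replace the expected reward with a monetary risk measure, such as Value-at-Risk~(VaR) or Conditional-Value-at-Risk~(CVaR)~\citep{Follmer2016}. Iterative methods evaluate these measures many times, and the usual way to do so sorts all $n$ outcomes. \citet{Agrawal2026} remove the sort with two algorithms. \emph{QuickVaR} finds VaR by weighted selection. \emph{QuickDivergence} calls it once to minimize a linear function over a polymatroid whose capacity is element-wise separable~(EWS). Their main theorem~\citep[section~4.1]{Agrawal2026} says that QuickDivergence is correct and takes expected $O(n)$ time. CVaR and Total-Value-at-Risk~(TVaR) are special cases.

In this paper, we reprove that theorem from the definitions (Theorem~\ref{thm:main}), including ties, outcomes of probability zero, and boundary values of the parameters. The idea is to replace the capacity by a measure. An EWS capacity assigns $\min\{c+m\cdot\bm p(\cA),1\}$ to each event $\cA$ of positive probability. Let $\bm w$ be the measure $m\cdot\bm p$ with an extra mass $c$ on a worst outcome of positive probability. Then $\min\{\bm w(\cA),1\}$ is at most the capacity on every event, and equals it on the sublevel sets of the objective. The inequality makes the algorithm's output feasible, and the equality makes it optimal.

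This observation removes most steps of the original argument. That argument proves that EWS functions are submodular, adapts the greedy theorem for polymatroids to the simplex, and matches the output with the greedy solution for a stable sort, using four cases and an induction over ties. It reaches CVaR and TVaR through the representation theorem for comonotonic risk measures and a separate capacity computation for each. It bounds the runtime by a recurrence whose solution is cited. We need none of these steps, and our proofs of the theorems invoke no outside result.

Several of our ingredients are classical. Certifying optimality by tight constraints on the level sets of the objective is the idea behind the greedy theorem of \citet{Edmonds1970}. There, submodularity is what makes the greedy vector feasible; here, the bound by $\bm w$ does so directly. Filling capacities in order of cost is the continuous knapsack rule of \citet{Dantzig1957}, which \citet{Balas1980} implement in linear time. QuickVaR descends from the selection algorithm of \citet{Hoare1961}, and it is standard that a random pivot removes a quarter of the candidates on average~\citep[section~3.6.4]{Aspnes2020}. We derive this fact by counting pairs and claim no priority for doing so. Finally, on the support of $\bm p$, EWS functions are the upper probabilities of the vertical barrier models of \citet{Corsato2019a}, whose lower expectations have closed forms~\citep{Corsato2019b}. For total-variation balls, such a formula appears in \citet{Jiang2018} and \citet[proposition~6.13]{Kuhn2024}, and \citet{Chen2026} give another proof. To deduce the theorem from these formulas, one would still have to analyze the vector that the algorithm returns. In our proof, that analysis is essentially all there is.

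Section~\ref{sec:preliminaries} fixes the notation and defines the risk measures. Section~\ref{sec:var} treats the correctness and runtime of QuickVaR. Section~\ref{sec:divergence} proves the main theorem and applies it to CVaR and TVaR. Since the algorithms are unchanged, we refer to \citet[section~5]{Agrawal2026} for experiments.

\section{Preliminaries}\label{sec:preliminaries}

\emph{Notation}: The outcomes are $\Omega:=\{1,\dots,n\}$, and their distribution is a fixed element $\bm p$ of the probability simplex $\Delta_n$. A random reward $\tilde x$ is identified with its vector of values $\bm x\in\Real^n$. We read a non-negative vector $\bm u$ as a measure, so that $\bm u(\cA):=\sum_{i\in\cA}u_i$ for $\cA\subseteq\Omega$. The \emph{sublevel set} $\{i\in\Omega\mid x_i\le\tau\}$ is written $\{\tilde x\le\tau\}$, its mass is written $\bm u(\tilde x\le\tau)$, and other comparisons are abbreviated in the same way. Vector inequalities hold element-wise, $\bm 1_{\cA}$ is the indicator vector of $\cA$, and $[y]_+:=\max\{y,0\}$. We write $\bm q\ll\bm p$ if $q_i=0$ whenever $p_i=0$. Operations on real numbers and uniform draws of an index have unit cost.

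\emph{Value-at-Risk} at level $\alpha\in[0,1)$ is $\VaR_\alpha[\tilde x]:=\max\{\tau\mid\bm p(\tilde x<\tau)\le\alpha\}$. To locate it, let $z$ be the smallest entry of $\bm x$ with $\bm p(\tilde x\le z)>\alpha$, which exists because $\alpha<1$. By minimality,
\begin{equation}\label{eq:var}
  \bm p(\tilde x<z)\;\le\;\alpha\;<\;\bm p(\tilde x\le z).
\end{equation}
Every $\tau>z$ has $\bm p(\tilde x<\tau)\ge\bm p(\tilde x\le z)>\alpha$, and hence $z=\VaR_\alpha[\tilde x]$.

\emph{Conditional-Value-at-Risk} and \emph{Total-Value-at-Risk} are the two $\varphi$-divergence risk measures computed in~\citep{Agrawal2026}. For $\alpha\in(0,1]$, they are
\begin{align}
  \CVaR_\alpha[\tilde x]&:=\min\left\{\bm x\tr\bm q\mid\bm q\in\Delta_n,\ \bm q\le\alpha^{-1}\bm p\right\},\label{eq:cvar}\\
  \TVaR_\alpha[\tilde x]&:=\min\left\{\bm x\tr\bm q\mid\bm q\in\Delta_n,\ \bm q\ll\bm p,\ \|\bm q-\bm p\|_1\le r_\alpha\right\},\label{eq:tvar}
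\end{align}
where $r_\alpha:=\min\{\sqrt{2\log(1/\alpha)},2\}$. At $\alpha=0$, both are defined as $\min\{x_i\mid p_i>0\}$.

\section{Computing VaR by Random Bisection}\label{sec:var}

In this section, we show that QuickVaR is a binary search for VaR with random pivots, and we bound the cost of that search.

Algorithm~\ref{alg:quickvar} restates QuickVaR~\citep[algorithm~1]{Agrawal2026} in terms of the set $\cS$ of outcomes still under consideration. The original stores $\cS$ as a contiguous block of an array and splits it in place. Each call takes $O(|\cS|)$ time apart from its recursive call; Appendix~\ref{sec:partition} checks this for the in-place split.

\begin{algorithm}[ht]
  \caption{\texttt{QuickVaR}$(\cS,a)$, for fixed $\bm x$ and $\bm p$}\label{alg:quickvar}
  \Input{$\cS\subseteq\Omega$ and a level $a$; initially $\cS=\Omega$ and $a=\alpha\in[0,1)$}
  \Output{$\VaR_\alpha[\tilde x]$}
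  $v\gets x_j$, where the pivot $j$ is drawn uniformly from $\cS$\;
  Split $\cS$ into $\cS_<$, $\cS_=$, $\cS_>$ according to $x_i<v$, $x_i=v$, $x_i>v$\;
  $t\gets\bm p(\cS_<)$;~ $e\gets\bm p(\cS_=)$\;
  \lIf{$a<t$}{\KwRet{$\qvar(\cS_<,\,a)$}}
  \lElseIf{$t+e\le a$}{\KwRet{$\qvar(\cS_>,\,a-t-e)$}}
  \lElse{\KwRet{$v$}}
\end{algorithm}

We first show that every step moves toward VaR, whichever pivots are drawn.

\begin{theorem}\label{thm:var-correct}
Let $\alpha\in[0,1)$ and $z:=\VaR_\alpha[\tilde x]$. Then $\qvar(\Omega,\alpha)$ returns $z$ after at most $n$ calls. Each call continues with $\cS_<$ if $v>z$, continues with $\cS_>$ if $v<z$, and stops if $v=z$.
\end{theorem}
\begin{proof}
We show that every call satisfies
\begin{equation}\label{eq:invariant}
  \bm p\bigl(\cS\cap\{\tilde x<z\}\bigr)\;\le\;a\;<\;\bm p\bigl(\cS\cap\{\tilde x\le z\}\bigr),
\end{equation}
so that, in particular, $\cS\neq\emptyset$. For the first call, this is~\eqref{eq:var}. Suppose that a call satisfies~\eqref{eq:invariant}.

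If $v>z$, both sets in~\eqref{eq:invariant} lie in $\cS_<$. Thus $a<t$, the call continues with $\cS_<$, and none of the three terms changes. If $v<z$, both sets contain $\cS_<\cup\cS_=$. Thus $t+e\le a$, the call continues with $\cS_>$, and all three terms drop by $t+e$. If $v=z$, then~\eqref{eq:invariant} reads $t\le a<t+e$, and the call returns $z$. The pivot is never passed on, so there are at most $n$ calls.
\end{proof}

This description of the search no longer mentions the probabilities, and it is all we need to bound the runtime.

\begin{theorem}\label{thm:var-time}
The sizes $|\cS|$ of all calls of Algorithm~\ref{alg:quickvar} sum to at most $4n$ in expectation. Consequently, its expected runtime is $O(n)$.
\end{theorem}
\begin{proof}
Fix a call. For $i,j\in\cS$, say that $j$ \emph{discards} $i$ if $i$ is not passed to a further call when $j$ is the pivot. Divide $\cS$ into the parts $\cS\cap\{\tilde x\le z\}$ and $\cS\cap\{\tilde x>z\}$, of sizes $s_1$ and $s_2$. If $i$ and $j$ lie in the same part and $|x_j-z|\le|x_i-z|$, then $j$ discards $i$ by Theorem~\ref{thm:var-correct}. By symmetry, this inequality holds for at least half of the ordered pairs $(j,i)$ in each part. That gives at least $(s_1^2+s_2^2)/2\ge|\cS|^2/4$ pairs, so a uniform pivot discards at least $|\cS|/4$ outcomes in expectation.

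Let $N_r$ be the size of $\cS$ in call $r$, with $N_r:=0$ after the last call. Since $N_1=n$ and $N_{n+1}=0$,
\[
  \sum_{r=1}^n\mathbb E[N_r]\;\le\;4\sum_{r=1}^n\mathbb E[N_r-N_{r+1}]\;=\;4n.\qedhere
\]
\end{proof}

\section{Computing \texorpdfstring{$\varphi$}{phi}-divergence Risk Measures by Truncation}\label{sec:divergence}

We now turn to the main theorem, which we prove in Section~\ref{sec:quickdivergence}. Section~\ref{sec:cvar-tvar} then identifies the feasible sets of CVaR and TVaR as EWS polymatroids.

\subsection{QuickDivergence}\label{sec:quickdivergence}

The optimization problem is given by the following definition from~\citep{Agrawal2026}.

\begin{definition}\label{def:ews}
Let $m>0$ and $c\in[0,1]$ satisfy $c+m\ge1$. The $\ews(\bm p,m,c)$ function $f\colon2^\Omega\to\Real$ and its \emph{normalized polymatroid} are
\[
  f(\cA):=\begin{cases}\min\{c+m\cdot\bm p(\cA),\,1\}&\text{if }\bm p(\cA)>0,\\0&\text{if }\bm p(\cA)=0,\end{cases}
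  \qquad
  \Qf:=\left\{\bm q\in\Delta_n\mid\bm q(\cA)\le f(\cA),\ \forall\cA\subseteq\Omega\right\}.
\]
\end{definition}

Algorithm~\ref{alg:quickdiv} is QuickDivergence~\citep[algorithm~3]{Agrawal2026}, up to notation.

\begin{algorithm}[ht]
  \caption{\texttt{QuickDivergence}}\label{alg:quickdiv}
  \Input{$\bm x\in\Real^n$ and the parameters $\bm p,m,c$ of an EWS function $f$}
  \Output{$\bm q\opt\in\argmin_{\bm q\in\Qf}\bm x\tr\bm q$}
  $k\gets$ the first index that minimizes $x_i$ subject to $p_i>0$\;
  $\gamma\gets(1-c)/m$;~ $v\gets\qvar(\Omega,\gamma)$ if $\gamma<1$, and $v\gets\infty$ otherwise\;
  $\cB\gets\{\tilde x<v\}\cup\{k\}$;~ $\theta\gets1-\min\{c+m\cdot\bm p(\cB),\,1\}$\;
  \For{$i=1,\dots,n$}{
    \lIf{$i=k$}{$q\opt_i\gets\min\{c+m\cdot p_i,\,1\}$}
    \lElseIf{$x_i<v$}{$q\opt_i\gets m\cdot p_i$}
    \lElseIf{$x_i=v$}{$q\opt_i\gets\min\{\theta,\,m\cdot p_i\}$;~ $\theta\gets\theta-q\opt_i$}
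    \lElse{$q\opt_i\gets0$}
  }
  \KwRet{$\bm q\opt$}
\end{algorithm}

\begin{theorem}[\citet{Agrawal2026}]\label{thm:main}
For every $\bm x\in\Real^n$, $\bm p\in\Delta_n$, and $\ews(\bm p,m,c)$ function $f$, Algorithm~\ref{alg:quickdiv} returns a minimizer of $\bm x\tr\bm q$ over $\bm q\in\Qf$ in expected $O(n)$ time.
\end{theorem}

The proof compares both the capacity $f$ and the output $\bm q\opt$ with the measure
\[
  \bm w\;:=\;m\cdot\bm p+c\cdot\bm 1_{\{k\}},
\]
where $k$ is the index chosen by the algorithm. The first lemma makes the comparison for the capacity.

\begin{lemma}\label{lem:capacity}
Every $\cA\subseteq\Omega$ satisfies $\min\{\bm w(\cA),1\}\le f(\cA)$, with equality if $\cA$ is a sublevel set.
\end{lemma}
\begin{proof}
If $\bm p(\cA)=0$, then $k\notin\cA$ and both sides vanish. Otherwise, use $\bm w(\cA)\le c+m\cdot\bm p(\cA)$, which is an equality when $k\in\cA$. By the choice of $k$, every sublevel set of positive probability contains $k$.
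\end{proof}

The second lemma says that the output is the lowest unit of mass of $\bm w$.

\begin{lemma}\label{lem:output}
The output $\bm q\opt$ lies in $\Delta_n$. Every $\cA\subseteq\Omega$ satisfies $\bm q\opt(\cA)\le\min\{\bm w(\cA),1\}$, with equality if $\cA$ is a sublevel set.
\end{lemma}
\begin{proof}
The conditions on $m$ and $c$ give $\gamma\in[0,1]$. We have $\bm p(\tilde x<v)\le\gamma\le\bm p(\tilde x\le v)$ and $\bm p(\tilde x\le v)>0$. For $\gamma<1$ this follows from Theorem~\ref{thm:var-correct} and~\eqref{eq:var}, and for $\gamma=1$ all these quantities equal $1$. Hence $x_k\le v$ and, since $c+m\gamma=1$,
\begin{equation}\label{eq:threshold}
  \bm w(\tilde x<v)\;\le\;1\;\le\;\bm w(\tilde x\le v).
\end{equation}
Because $\theta$ never becomes negative, the assignments give $\bm 0\le\bm q\opt\le\bm w$, and $\bm q\opt$ vanishes on $\{\tilde x>v\}$.

On $\cB$, the algorithm copies $\bm w$, except that it caps $w_k$ at $1$. If $x_k<v$, then $w_k\le\bm w(\cB)\le1$ by~\eqref{eq:threshold}. If $x_k=v$, then $\bm w$ vanishes on $\cB\setminus\{k\}=\{\tilde x<v\}$ by the choice of $k$. Either way, $\bm q\opt$ agrees with $\bm w$ on $\{\tilde x<v\}$, and $\bm q\opt(\cB)=\min\{\bm w(\cB),1\}$. The initial value of $\theta$ is therefore the missing mass $1-\bm q\opt(\cB)=[1-\bm w(\cB)]_+$. The loop gives each $i\in\{\tilde x\le v\}\setminus\cB$ its full weight $w_i$ until $\theta$ runs out. By~\eqref{eq:threshold}, these weights total at least $[1-\bm w(\cB)]_+$, so $\theta$ does run out, and $\bm q\opt\in\Delta_n$.

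It follows that $\bm q\opt(\cA)$ is at most both $\bm w(\cA)$ and $1$. For $\cA=\{\tilde x\le\tau\}$, it equals the former when $\tau<v$ and the latter when $\tau\ge v$.
\end{proof}

The theorem follows by chaining the two comparisons.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:capacity} and~\ref{lem:output}, $\bm q\opt$ lies in $\Qf$ and meets the constraint of every sublevel set with equality. Every $\bm q\in\Qf$ thus satisfies $\bm q(\tilde x\le\tau)\le\bm q\opt(\tilde x\le\tau)$ for all $\tau\in\Real$. Let $M:=\max_i x_i$. Averaging $x_i=M-\int_{x_i}^M d\tau$ under $\bm q$ and under $\bm q\opt$ gives
\[
  \bm x\tr\bm q
  \;=\;M-\int_{-\infty}^M\bm q(\tilde x\le\tau)\,d\tau
  \;\ge\;M-\int_{-\infty}^M\bm q\opt(\tilde x\le\tau)\,d\tau
  \;=\;\bm x\tr\bm q\opt.
\]
The algorithm makes a constant number of passes over $\Omega$ and runs QuickVaR at most once, so Theorem~\ref{thm:var-time} bounds its expected runtime by $O(n)$.
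\end{proof}

\begin{remark}
Randomness enters only in Theorem~\ref{thm:var-time}. A median of $s$ numbers can be found in worst-case $O(s)$ time~\citep{Blum1973}, and a median pivot at least halves $\cS$. As is usual for selection, this pivot rule makes both algorithms linear in the worst case.
\end{remark}

\subsection{Recovering CVaR and TVaR}\label{sec:cvar-tvar}

To apply Theorem~\ref{thm:main} to CVaR and TVaR, we show that their feasible sets are themselves of the form $\Qf$. The parameters are those of \citet[section~4.2]{Agrawal2026}. The calculation is the usual one that expresses total variation as a maximum over events; \citet{Miranda2024} also interpret vertical barrier models as neighborhoods of $\bm p$.

\begin{proposition}\label{prop:cvar-tvar}
If $f$ is $\ews(\bm p,m,c)$, then
\begin{equation}\label{eq:ball}
  \Qf=\Bigl\{\bm q\in\Delta_n\Bigm|\bm q\ll\bm p,\ \sum_{i\in\Omega}[q_i-m\cdot p_i]_+\le c\Bigr\}.
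\end{equation}
For $\alpha\in(0,1]$, the minimum of $\bm x\tr\bm q$ over $\Qf$ is $\CVaR_\alpha[\tilde x]$ when $(m,c)=(1/\alpha,0)$, and it is $\TVaR_\alpha[\tilde x]$ when $(m,c)=(1,r_\alpha/2)$. When $(m,c)=(1,1)$, it is $\CVaR_0[\tilde x]=\TVaR_0[\tilde x]$. Hence Algorithm~\ref{alg:quickdiv} yields both risk measures in expected $O(n)$ time for every $\alpha\in[0,1]$.
\end{proposition}
\begin{proof}
Let $\bm q\in\Delta_n$. The constraints of $\Qf$ with $\bm p(\cA)=0$ say that $\bm q\ll\bm p$. Since $\bm q(\cA)\le1$, the others say that $\bm q(\cA)-m\cdot\bm p(\cA)\le c$, and $\bm q\ll\bm p$ implies this inequality for null sets too. Its left-hand side is largest at $\cA=\{i\mid q_i>m\cdot p_i\}$, which proves~\eqref{eq:ball}.

All three pairs $(m,c)$ satisfy Definition~\ref{def:ews}. For $c=0$, the conditions in~\eqref{eq:ball} reduce to $\bm q\le m\cdot\bm p$, which gives~\eqref{eq:cvar}. For $m=1$, the sum in~\eqref{eq:ball} equals $\frac12\|\bm q-\bm p\|_1$ because the entries of $\bm q-\bm p$ sum to zero, which gives~\eqref{eq:tvar}. For $c=1$, only the condition $\bm q\ll\bm p$ remains, and the minimum is $\min\{x_i\mid p_i>0\}$.
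\end{proof}

\section{Conclusion}

We have given an elementary proof that QuickVaR and QuickDivergence are correct and take expected linear time. Once the objective is fixed, optimizing over an EWS polymatroid amounts to keeping the lowest unit of mass of a single measure, and QuickVaR locates the cut by a randomized binary search. The argument relies on the truncated affine form of the capacity. It does not address the question of \citet{Agrawal2026} about fast algorithms for other risk measures, such as Entropic-Value-at-Risk.

\appendix

\section{Implementation Details for Section~\ref{sec:var}}\label{sec:partition}

The split in Algorithm~\ref{alg:quickvar} can be made in one pass by copying $\cS$ into three lists. \citet{Agrawal2026} make it in place with the Dutch national flag procedure~\citep[chapter~14]{Dijkstra1976}, which has the same linear cost. That procedure keeps the pairs $(x_i,p_i)$, $i\in\cS$, in four consecutive blocks of a working array: smaller than $v$, equal to $v$, unread, and larger than $v$. Initially all pairs are unread, and each step examines the first unread pair.

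If its value is smaller than $v$, it is swapped with the pair just after the first block and joins that block, which shifts the second block by one position. If its value equals $v$, it joins the second block. If its value is larger than $v$, it is swapped with the last unread pair and joins the fourth block. Each step takes constant time, preserves the four-block structure, and leaves one fewer pair unread. After $|\cS|$ steps, the remaining blocks are $\cS_<$, $\cS_=$, and $\cS_>$.

\end{document}
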